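\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bits}{\mathcal{B}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\del}{del}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\mc}{mc}

\title{A Complexity Classification of Positive Weight Matrices\\ for Weighted Low Rank Approximation}
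\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted low rank approximation asks for a matrix $L$ of rank at most $k$ that minimizes $\sum_{i,j}W_{i,j}(M_{i,j}-L_{i,j})^2$. The SVD solves it when $W$ has rank one, and it is NP-hard when $W$ may be chosen to encode a graph. We classify its complexity at high accuracy for every prescribed positive $W\in\R^{n\times n}$. Let $d$ be the least number of rows and columns whose removal leaves $W$ of rank one up to relative error $\eps$. We give a deterministic $(1+O(\eps))$-approximation algorithm that runs in time $n^{\poly(d,\log(1/\eps))}$ for all $M$ and $k$ and does not increase the rank. Conversely, for \emph{every} positive $W$ with $d\geq\poly\log(1/\eps)$, 3SAT formulas of length $d^{\Omega(1)}$ reduce to $(1+\eps/d)$-approximation with that same $W$. This gives a dichotomy for all hereditary classes of weight matrices over a finite set of positive values. The lower bound rests on a minor relation for weight matrices and a structure theorem for it. We also show that when the weights vary by a factor $\kappa$, the $\kappa$-approximation obtained by ignoring them is optimal up to a constant unless $\mathrm{P}=\mathrm{NP}$, even if $W$ is within spectral distance $1$ of the all-ones matrix.
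\end{abstract}

\section{Introduction}

The best rank-$k$ approximation of a matrix $M\in\R^{n\times n}$ in the Frobenius norm is its truncated singular value decomposition (SVD). When the entries of $M$ are not equally reliable, one fixes a weight matrix $W$ and asks instead for
\begin{align*}
\OPT(W,M,k):=\min_{\rank(L)\leq k}\|M-L\|_W^2,\qquad \|R\|_W^2:=\sum_{i,j}W_{i,j}R_{i,j}^2 .
\end{align*}
Positive weights arise as inverse noise variances in factor analysis~\cite{You41,SJ03} and as confidence levels in recommender systems~\cite{HKV08}. If $W$ has rank one, then rescaling the rows and columns removes the weights, and the SVD applies again. This observation goes back to Young~\cite{You41}.

Gillis and Glineur~\cite{GG11} proved that the general problem is NP-hard. Razenshteyn, Song and Woodruff~\cite{RSW16} proved hardness within a constant factor under an average-case form of the Exponential Time Hypothesis (ETH). Algorithms have avoided these barriers in three ways. Some assume that $W$ has low rank or few distinct columns, and spend time exponential in $k$ or a related parameter~\cite{RSW16,BWZ19,LLSS25}. Some return a matrix of rank larger than $k$~\cite{MMW21,BRW21,WY24}. Others assume a planted incoherent solution and a weight matrix that is spectrally close to the all-ones matrix. In this last setting alternating minimization recovers the planted matrix~\cite{LLR16}, and Song, Ye, Yin and Zhang~\cite{SYYZ25} showed how to run it to high accuracy in nearly linear time.

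\paragraph{Hardness assumptions.} As~\cite{SYYZ25} observe, the subexponential SAT algorithms announced in October 2026 would, if correct, refute the hypothesis of~\cite{RSW16}. Our lower bounds are deterministic polynomial-time reductions from NP-complete problems, and they use no form of ETH.

\medskip
The reductions of~\cite{GG11,RSW16} write the hard instance into the weights. In an application, $W$ is dictated by the measurement process, and these reductions say nothing about that particular $W$. Gillis and Glineur asked how restrictions on $W$ affect the complexity. Musco, Musco and Woodruff~\cite{MMW21} asked, for binary weights, whether some measure of $W$ characterizes the difficulty of the problem. We study this question for positive weights.

\begin{center}
{\it For which weight matrices $W$ can the problem be solved accurately for all $M$ and $k$?}
\end{center}

One number decides the answer. Let $\del_\eps(W)$ be the least number of rows and columns that must be deleted so that, in every remaining $2\times2$ submatrix, the two diagonal products agree within a factor $1+\eps$. Thus $\del_0(W)$ is the number of deletions needed to reach rank at most one.

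\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $W$ be any positive weight matrix, and let $d=\del_\eps(W)$.
\begin{itemize}
\item For all $M$ and $k$, Algorithm~\ref{alg:main} finds a $(1+O(\eps))$-approximate solution of rank at most $k$ in time $n^{\poly(d,\log(1/\eps))}$.
\item If $d\geq\poly\log(1/\eps)$, then every 3SAT formula of length $d^{\Omega(1)}$ reduces to approximating $\OPT(W,M,k)$ within a factor $1+\eps/d$. The reduction chooses only $M$ and $k$.
\end{itemize}
\end{theorem}

\begin{algorithm}[!ht]
\caption{Main algorithm. Twisted squares are defined in Section~\ref{sub:background}.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{FewLinesLowRank}{$M,W,k,\eps$}
\State Mark the rows and columns of a maximal family of disjoint $\eps$-twisted squares of $W$
\State Rescale and round, so that the weights are below $1$ on marked lines and equal to $1$ elsewhere
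\For{each guess $v$ of the optimum and each guess $\lambda$ of the truncation threshold}
\State Form the system~\eqref{eq:system} in an unknown matrix $X$ supported on the marked lines
\State If it has a solution $X$, record the rank-$k$ truncated SVD of $M-X$
\EndFor
\State \Return the best recorded matrix, with the scaling undone
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{remark}
Consider polynomially bounded positive integer weights and inverse polynomial accuracy. The problem takes quasi-polynomial time if $\del_0(W)=\poly\log n$, and time $2^{n^{o(1)}}$ if $\del_0(W)=n^{o(1)}$. It is NP-hard for every polynomial-time constructible sequence of weight matrices with $\del_0(W)=n^{\Omega(1)}$. No other property of the sequence, such as its rank, its spectral gap or a Toeplitz structure, can prevent this.
\end{remark}

Our second result concerns large approximation factors. If the weights vary by a factor $\kappa$, the unweighted SVD is a $\kappa$-approximation. Theorem~\ref{thm:kappa} shows that beating it by more than a constant factor is NP-hard, even if $W$ differs from the all-ones matrix only on the diagonal.

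\paragraph{Roadmap.} Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:results} states the results and compares them with earlier work, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}

Section~\ref{sub:notation} fixes notation. Section~\ref{sub:quadratic} recalls a solver for systems with few quadratic forms. Section~\ref{sub:background} defines the deletion number and minors.

\subsection{Notation}\label{sub:notation}

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\langle A,B\rangle=\tr(A^\top B)$, and $[A,B]=AB-BA$. The singular values of $A$ are $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$, and $\tail_k(A)=\sum_{i>k}\sigma_i(A)^2$. The $N\times N$ all-ones matrix is $J_N$, and $\otimes$ is the Kronecker product. Projections are orthogonal, and $\log$ is to base $2$. The size of a maximum cut of a graph $G$ is $\mc(G)$. All inputs are rational, $\bits$ is their total bit length, and running times count bit operations.

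\subsection{Quadratic Maps}\label{sub:quadratic}

We use the following extension of a result of Barvinok~\cite{Bar93}.

\begin{theorem}[{\cite[Theorem 1.2 and Remark 1.3]{GP05}}]\label{thm:gp}
Let $Q=(Q_1,\dots,Q_q)$ be rational polynomials of degree at most $2$ in $m$ variables, and let $p$ be a rational polynomial of degree at most $D$ in $q$ variables. In time $(Dm)^{O(q)}\poly(\bits)$ one can decide whether $p(Q(x))=0$ has a real solution, and if so compute one as a vector of algebraic numbers. Its coordinates can be approximated to $j$ bits in time $(Dm)^{O(q)}\poly(\bits,j)$.
\end{theorem}

\subsection{Deletion Number and Minors}\label{sub:background}

Throughout, $W$ has positive entries. Its entrywise reciprocal $\Omega=1/W$ is the \emph{variance matrix}. A \emph{line} is a row or a column, and a \emph{square} is a $2\times2$ submatrix. Squares are \emph{disjoint} if they share no line. A family of squares \emph{spans} the submatrix formed by all their rows and columns.

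\begin{definition}[Deletion number]
The cross ratio of a square $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ is $\max\{\frac{ad}{bc},\frac{bc}{ad}\}$. The square is \emph{$\eps$-twisted} if its cross ratio exceeds $1+\eps$. We let $\del_\eps(W)$ be the least number of lines whose deletion leaves no $\eps$-twisted square.
\end{definition}

Cross ratios do not change when lines are rescaled, and they are the same for $W$ and $\Omega$.

\begin{definition}[Minor]
A matrix $\Omega'$ is a \emph{minor} of $\Omega$ if $\Omega'=A\Omega B^\top$, where each of $A$ and $B$ is a non-negative rational matrix whose rows are nonzero and have pairwise disjoint supports. A minor is always given together with $A$ and $B$.
\end{definition}

In other words, we may delete lines, rescale them, and merge parallel lines by adding them. A minor of a minor is a minor. The word is borrowed from graph theory and never means a determinant here.

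\section{Technical Overview}\label{sec:overview}

For the lower bound we may not alter $W$, so we simplify it through the data. We give $M$ some huge singular values and raise $k$ by their number. Every good solution must spend that much rank on them. The remaining rank constraint sees the residual $R$ only through $ARB^\top$, for matrices $A$ and $B$ of our choice. A sum of several entries of $R$ behaves like a single entry whose variance is the sum of their variances. So the problem for $\Omega$ is at least as hard as the problem for a minor of $\Omega$.

Next we show that a large deletion number forces one particular kind of minor, much as large treewidth forces a grid~\cite{RS86}. This minor has two types of rows and two types of columns, with $N$ copies of each. Submatrices would not be enough, since a random matrix over $\{1,2\}$ has no constant submatrix with more than logarithmically many rows and columns. We create the copies by merging. Tverberg's theorem~\cite{Tve66} says that any large set of points contains $N$ disjoint subsets with a common convex combination, and this turns many unrelated rows into $N$ equal ones.

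Two obstacles remain. First, averaging could erase the difference between the two types. We prevent this by finding two large sets of rows whose entire convex hulls are separated. Second, we need a deterministic polynomial-time form of Tverberg's theorem in high dimension, with exponentially small error. We obtain it by discarding outliers and tracking a determinant, in the spirit of~\cite{DV04}.

On the resulting minor the weights are nearly uniform, and we take $M$ close to the identity. To first order the problem becomes the maximization of a quadratic function over projections. General quadratic optimization over projections is NP-hard~\cite{LLY24}, but here the minor dictates the quadratic part and we control only the linear part. We write a graph into the linear part so that its maximum cut appears at second order. This is the principle behind perturbation gadgets~\cite{KKR06}.

For the upper bound, suppose that the weights are uniform outside $O(d)$ lines. We replace the irregular weights by a correction $X$ supported on those lines, and minimize a quadratic penalty plus $\tail_k(M-X)$. There are still about $dn$ unknowns, and $k$ may be as large as $n$. However, $\tail_k$ is determined by traces of the form $\sum_i\min\{\sigma_i^2,\lambda\}$. The function $\min\{x^2,\lambda\}$ has rational approximations of polylogarithmic degree, by the method of Newman~\cite{New64}. Since $X$ has rank $O(d)$, the Woodbury identity expresses the approximate trace through only $\poly(d,\log(1/\eps))$ quadratic polynomials in $X$. Theorem~\ref{thm:gp} then applies.

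\section{Our Results}\label{sec:results}

Sections~\ref{sub:minors} and~\ref{sub:compress} state the ingredients of the lower and upper bounds. Section~\ref{sub:main} gives the main theorems, and Section~\ref{sub:compare} relates them to earlier work.

\subsection{Minors of Weight Matrices}\label{sub:minors}

Hardness passes from a minor to the original matrix.

\begin{lemma}\label{lem:monotone}
Let $\Omega'\in\Q^{N\times N}$ be a minor of a positive matrix $\Omega\in\Q^{m\times m}$. Given $M'$, $k'\leq N$ and $\zeta>0$, one can compute in polynomial time a matrix $M$ and an integer $k\leq m$ with
\begin{align*}
|\OPT(1/\Omega,M,k)-\OPT(1/\Omega',M',k')|\leq\zeta .
\end{align*}
\end{lemma}

The next theorem is our main structural result. Its bounds depend neither on the dimensions of $W$ nor on the range of its entries.

\begin{theorem}[Two-block minor theorem]\label{thm:minor}
There is an absolute integer $C_1$ with the following property. Let $N\geq2$, let $\eps\in(0,1/2]$, and let $s\geq N+\log(1/\eps)$ be an integer. Suppose that $\del_\eps(W)\geq s^{C_1}$. Then in polynomial time one can find an $m\times m$ submatrix of $1/W$ with $m\leq s^{C_1}$, a rational $\beta\geq\eps s^{-C_1}$, and a minor of that submatrix whose entries are within a factor $1\pm\eps2^{-s}$ of those of
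\begin{align*}
\begin{pmatrix}1+\beta&1\\1&1\end{pmatrix}\otimes J_N .
\end{align*}
\end{theorem}

One further merge gives the variances $1+\theta pq$, on which we encode maximum cut.

\begin{lemma}\label{lem:base}
There is an absolute rational $c_1\in(0,1/4]$ with the following property. Let $G$ be a graph on $N$ vertices that consists of two disjoint copies of one graph. Let $0<\theta\leq c_1N^{-14}$, $\eta=N^{-4}/100$, and $\Omega^\theta_{p,q}=1+\theta pq$ for $1\leq p,q\leq N$. One can compute in polynomial time a matrix $M'$ with
\begin{align*}
\Big|\OPT(1/\Omega^\theta,M',N/2)-\frac N2+\frac{\theta\eta^2}{4}\mc(G)\Big|\leq\frac{\theta\eta^2}{40}.
\end{align*}
\end{lemma}

\subsection{Compressing the Objective}\label{sub:compress}

Fix $M$, and let $\mathcal X$ be the space of matrices supported on a given set of at most $\rho$ lines, where $\rho\geq1$. For $X\in\mathcal X$ and $\lambda\in\R$ define
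\begin{align}\label{eq:phi}
\phi_X(\lambda):=\sum_i\min\{\sigma_i(M-X)^2,\lambda\}-k\lambda .
\end{align}

\begin{lemma}\label{lem:compress}
Let $\lambda>0$ be rational and let $\ell\geq2$ be an integer. There are rational polynomials $Q=(Q_1,\dots,Q_q)$ of degree at most $2$ on $\mathcal X$, with $q=O(\rho^2\ell^4)$, and rational polynomials $P,D$ of degree $O(\rho\ell^2)$ in $q$ variables, such that for every $X\in\mathcal X$,
\begin{align*}
D(Q(X))\neq0\qquad\text{and}\qquad\Big|\phi_X(\lambda)-\phi_0(\lambda)-\frac{P(Q(X))}{D(Q(X))}\Big|=O(\rho\ell^22^{-\ell}\lambda).
\end{align*}
They can be computed in time $(\rho\ell)^{O(q)}\poly(\bits)$.
\end{lemma}

\subsection{Main Result}\label{sub:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $\eps\in(0,1/2]$ and every positive $W$ with at most $n$ rows and at most $n$ columns, where $n\geq2$.
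\begin{itemize}
\item Part 1. Let $t=1+\del_\eps(W)$. Given $W,M,k,\eps$, Algorithm~\ref{alg:main} deterministically outputs a matrix $L$ of rank at most $k$ with
\begin{align*}
\|M-L\|_W^2\leq(1+C\eps)\OPT(W,M,k)
\end{align*}
in time $n^{O(t^2\log^5(t/\eps))}\poly(\bits)$.
\item Part 2. Let $\varphi$ be a 3CNF formula of length $|\varphi|$, and let $\Delta=(|\varphi|+\log(1/\eps))^C$. Suppose that $\del_\eps(W)\geq\Delta$. Given $W,\varphi,\eps$, a deterministic polynomial-time algorithm outputs $M$, $k\leq\Delta$ and $v>0$ such that
\begin{align*}
\varphi\text{ is satisfiable}&\implies\OPT(W,M,k)\leq v,\\
\varphi\text{ is unsatisfiable}&\implies\OPT(W,M,k)>(1+\eps/\Delta)v .
\end{align*}
\end{itemize}
\end{theorem}

Call a class of matrices \emph{hereditary} if it is closed under deleting and permuting rows and columns.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Let $\mathcal W$ be a hereditary class of matrices with entries in a finite set of positive rationals, and consider the problem with $W\in\mathcal W$.
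\begin{itemize}
\item If $\del_0$ is bounded on $\mathcal W$, then a $(1+\eps)$-approximate solution can be found in time $n^{O(\log^5(1/\eps))}\poly(\bits)$ for every $\eps\in(0,1/2]$.
\item Otherwise, for every fixed $\delta>0$, approximating the optimum within $1+n^{-\delta}$ is NP-hard.
\end{itemize}
\end{corollary}

The two conclusions exclude each other unless NP has quasi-polynomial time algorithms.

\begin{theorem}[The SVD is optimal up to a constant]\label{thm:kappa}
There is an absolute $c>0$ such that, for every rational $\kappa\geq1/c$ and every fixed $\delta>0$, it is NP-hard to approximate $\OPT(W,M,k)$ within a factor $c\kappa$ when
\begin{align*}
W=J_n-(1-1/\kappa)I_n\qquad\text{and}\qquad k\leq n^\delta .
\end{align*}
\end{theorem}

For weights in $[1/\kappa,1]$ we have $\|R\|_F^2/\kappa\leq\|R\|_W^2\leq\|R\|_F^2$, so the truncated SVD has ratio at most $\kappa$. The best polynomial-time ratio is therefore $\Theta(\kappa)$ unless $\mathrm P=\mathrm{NP}$.

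\subsection{Comparisons with Recent Works}\label{sub:compare}

The closest lower bounds are those of~\cite{GG11,RSW16}. They hold already for $k=1$, but for weights built from the input instance. The lower bounds of~\cite{MMW21} also concern specially built masks, and they assume a conjecture on graph coloring. Part~2 of Theorem~\ref{thm:main} lets $k$ grow, and in return it holds for every positive $W$ of large deletion number. Theorem~\ref{thm:kappa} is related to the NP-hardness of writing a symmetric matrix as a low rank positive semidefinite matrix plus a diagonal one~\cite{TVZ22}. It has no definiteness constraint and gives the right order of the approximation ratio.

The closest algorithms are those of~\cite{RSW16}, which take time $n^{\poly(r,k,1/\eps)}$ for weights of rank $r$ and also call a polynomial system solver. Since $\rank(W)\leq\del_0(W)+1$, they apply to weights of small deletion number. For these weights, our exponent is independent of $k$ and polylogarithmic in $1/\eps$. Golub, Hoffman and Stewart~\cite{GHS87} solved the case in which some columns must be fitted exactly. Dutta and Li~\cite{DL17} studied arbitrary weights on a few columns, through limits and an iterative method. We know of no earlier approximation scheme for that case when $k$ is unrestricted.

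The recovery theorems of~\cite{LLR16,SYYZ25} assume $\|W-J_n\|\leq\gamma n$ for a small $\gamma$, together with conditions on a planted matrix. The weights in Theorem~\ref{thm:kappa} have $\gamma\leq1/n$. So the spectral condition by itself does not make the objective easy to approximate. Our hard instances are not required to satisfy their conditions on the data.

\section{Conclusion}\label{sec:conclusion}

For positive weights, the complexity of accurate low rank approximation is governed by the number of lines that separate $W$ from Young's rank one case. We have not optimized the exponents, and the algorithm is not meant to be practical.

Two questions remain. Zero weights create further easy cases, such as a support that is a disjoint union of rectangles with constant weights, and they need a different classification. Also, the gap in Part~2 of Theorem~\ref{thm:main} is inverse polynomial. We do not determine which weights of large deletion number admit a $(1+\eps)$-approximation for every constant $\eps$.

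\newpage
\appendix
\section*{Appendix}

\paragraph{Roadmap.} Section~\ref{app:tools} collects basic tools. Section~\ref{app:reduce} proves Lemma~\ref{lem:monotone}, Section~\ref{app:minor} proves Theorem~\ref{thm:minor}, and Section~\ref{app:base} proves Lemma~\ref{lem:base}. Section~\ref{app:compress} proves Lemma~\ref{lem:compress}. Section~\ref{app:main} assembles the main theorem and the dichotomy. Section~\ref{app:kappa} proves Theorem~\ref{thm:kappa}.

\section{Basic Facts and Tools from Previous Work}\label{app:tools}

\begin{fact}\label{fac:basic}\leavevmode
\begin{itemize}
\item Part 1. If a maximal family of disjoint $\eps$-twisted squares has $\nu$ members, then $\nu\leq\del_\eps(W)\leq4\nu$.
\item Part 2. If $M$ vanishes outside a submatrix, then $\OPT(W,M,k)$ equals the optimum for that submatrix.
\item Part 3. If $aW\leq W'\leq bW$ entrywise, then $a\OPT(W,M,k)\leq\OPT(W',M,k)\leq b\OPT(W,M,k)$.
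\end{itemize}
\end{fact}
\begin{proof}
Each member of the family must lose a line, and deleting all their lines suffices. For Part~2, restrict a solution to the submatrix, or extend one by zeros. Part~3 holds for each $L$ separately.
\end{proof}

\begin{fact}[Assignment scaling~\cite{ON96}]\label{fac:scaling}
Given a positive rational $m\times m$ matrix, one can in polynomial time permute its columns and multiply its lines by positive rationals so that all diagonal entries equal $1$ and all entries are at most $1$.
\end{fact}

The permutation maximizes the product of the diagonal entries, and the scalings are the dual variables of this assignment problem. Shortest path computations find both using only products, quotients and comparisons of entries.

\begin{fact}[\cite{GJS76,BK99}]\label{fac:np}
Given a simple graph $G$ and an integer $t$, it is NP-complete to decide whether $\mc(G)\geq t$. Moreover, there is $c_0>0$ such that, given $t$ and a graph with $N$ vertices and maximum degree $3$, it is NP-hard to distinguish independence number at least $t$ from independence number at most $t-c_0N$.
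\end{fact}

\begin{fact}[Determinantal sampling~\cite{Lyo03}]\label{fac:dpp}
For every $N\times N$ projection $\Pi$ of rank $t$ there is a random set $S$ of exactly $t$ indices such that $\Pr[T\subseteq S]=\det\Pi_{T,T}$ for every set $T$ of indices.
\end{fact}

\section{Reductions along Minors}\label{app:reduce}

\begin{lemma}\label{lem:frame}
Let $W$ be positive of size $(m'+s)\times(n'+s)$. Let $A\in\Q^{m'\times(m'+s)}$ and $B\in\Q^{n'\times(n'+s)}$ have full row rank. For $M'\in\Q^{m'\times n'}$ put
\begin{align*}
\OPT':=\min\{\|R\|_W^2:\ \rank(M'-ARB^\top)\leq k'\}.
\end{align*}
Given $\zeta>0$, one can compute in polynomial time a matrix $M$ with $|\OPT(W,M,k'+s)-\OPT'|\leq\zeta$.
\end{lemma}
\begin{proof}
Append $s$ rows to each of $A$ and $B$ to get invertible matrices $\wh A$ and $\wh B$. For a large integer $T$ let
\begin{align*}
M:=\wh A^{-1}\begin{pmatrix}M'&0\\0&TI_s\end{pmatrix}\wh B^{-\top}.
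\end{align*}
Write $\wh R=\wh AR\wh B^\top$, with blocks $R_{11}=ARB^\top,R_{12},R_{21},R_{22}$. We can compute a number $\Lambda$ of polynomial bit length with $\Lambda^{-1}\|\wh R\|_F\leq\|R\|_W\leq\Lambda\|\wh R\|_F$ for all $R$.

Both problems minimize $\|R\|_W^2$. One has the constraint $\rank(M-R)\leq k'+s$, and the other has the constraint $\rank(M'-R_{11})\leq k'$. The point $\wh R=\diag(M',0)$ is feasible for both. So an optimal point of either has $\|\wh R\|_F\leq K:=\Lambda^2\|M'\|_F$.

Let $T>2K$. Whenever $R_{12},R_{21},R_{22}$ have Frobenius norm at most $K$, taking a Schur complement gives
\begin{align*}
\rank(M-R)=s+\rank(M'-R_{11}-E),\qquad E:=R_{12}(TI-R_{22})^{-1}R_{21},
\end{align*}
and $\|E\|_F\leq2K^2/T$. The matrix $E$ does not depend on $R_{11}$. Adding $E$ to $R_{11}$ turns an optimal point of the first problem into a feasible point of the second, and subtracting $E$ does the reverse. The square roots of the two optima therefore differ by at most $2\Lambda K^2/T$. Both are at most $\Lambda\|M'\|_F$, so an integer $T$ of polynomial bit length suffices.
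\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
Let $\Omega'=A\Omega B^\top$. Let $\wt A$ and $\wt B$ be rational matrices with the same supports as $A$ and $B$, whose entries approximate the square roots of the entries of $A$ and $B$. They have full row rank. Distinct entries of $\wt AR\wt B^\top$ depend on disjoint sets of entries of $R$. By the Cauchy--Schwarz inequality and its equality case, for every $Z$,
\begin{align*}
\min\Big\{\sum_{i,j}\frac{R_{i,j}^2}{\Omega_{i,j}}:\ \wt AR\wt B^\top=Z\Big\}=\sum_{p,q}\frac{Z_{p,q}^2}{\wt\Omega_{p,q}},\qquad\wt\Omega_{p,q}:=\sum_{i,j}\wt A_{p,i}^2\Omega_{i,j}\wt B_{q,j}^2 .
\end{align*}
So Lemma~\ref{lem:frame} applies with $\OPT'=\OPT(1/\wt\Omega,M',k')$ and error $\zeta/2$. By Part~3 of Fact~\ref{fac:basic}, polynomially many bits in $\wt A$ and $\wt B$ bring $\OPT'$ within $\zeta/2$ of $\OPT(1/\Omega',M',k')$.
\end{proof}

\section{Finding a Two-Block Minor}\label{app:minor}

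Section~\ref{sub:normalize} removes the dependence on the range of the weights. Section~\ref{sub:separate} finds two separated sets of rows, and Section~\ref{sub:copies} makes copies of a row. Section~\ref{sub:assemble} combines the three steps.

\subsection{Normalization}\label{sub:normalize}

\begin{lemma}\label{lem:normalize}
Let $\Omega$ be positive and spanned by $5\nu$ disjoint $\eps$-twisted squares. In polynomial time one can rescale it and select a submatrix with entries in $(0,1]$, spanned by $\nu$ disjoint squares, such that one of the following holds.
\begin{itemize}
\item Case A. All entries are at least $1/2$, and each of the squares has $|\det|\geq\eps/4$.
\item Case B. Each of the squares has $|\det|\geq1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Fact~\ref{fac:scaling}. Greedily choose disjoint pairs of indices $\{i,j\}$ with $\Omega_{i,j}<1/2$. The principal square on such a pair has determinant $1-\Omega_{i,j}\Omega_{j,i}\geq1/2$. If we find $\nu$ pairs, we are in Case~B.

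Otherwise delete the rows and columns indexed by the chosen pairs, which are fewer than $4\nu$ lines. All remaining entries are at least $1/2$, and at least $\nu$ of the original squares survive. In each of them the smaller diagonal product is at least $1/4$ and the cross ratio exceeds $1+\eps$. This is Case~A.
\end{proof}

\subsection{Separating Two Sets of Rows}\label{sub:separate}

\begin{lemma}\label{lem:separate}
Let $\Omega$ have entries in $(0,1]$ and be spanned by $\nu=8m^2$ disjoint squares, each with $|\det|\geq\delta$. Let $\mu$ be the larger of $\delta$ and the smallest entry of $\Omega$. In polynomial time one can find disjoint sets $I,I'$ of $m$ rows each, and probability vectors $b,b'$ on disjoint sets of columns, such that
\begin{align*}
\left|\det\begin{pmatrix}a^\top\Omega b&a^\top\Omega b'\\a'^\top\Omega b&a'^\top\Omega b'\end{pmatrix}\right|\geq\frac{\delta\mu^2}{8\nu^4}
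\end{align*}
for all probability vectors $a$ on $I$ and $a'$ on $I'$.
\end{lemma}
\begin{proof}
Let $u$ be the uniform probability vector on the $2\nu$ columns, and let $r=\Omega u$. Each row of one of our squares contains an entry at least $\delta$, since the entries lie in $(0,1]$. Hence $\mu/(2\nu)\leq r_i\leq1$. Put $f_j(i)=\Omega_{i,j}/r_i\leq2\nu$. For one of our squares, with rows $i,i'$ and columns $j,j'$,
\begin{align*}
\delta\leq|f_j(i)f_{j'}(i')-f_j(i')f_{j'}(i)|\leq2\nu|f_j(i)-f_j(i')|+2\nu|f_{j'}(i)-f_{j'}(i')| .
\end{align*}
Set $\eta=\delta/(16m\nu)$. Then the $p$-th square, with rows $i_p,i'_p$, has a column $j_p$ such that $|D_{p,p}|\geq4m\eta$, where
\begin{align*}
D_{p,q}:=f_{j_q}(i_p)-f_{j_q}(i'_p).
\end{align*}

We claim that there is a vector $b$, uniform on at most $2m$ columns, such that $h(i):=(\Omega b)_i/r_i$ satisfies $|h(i_p)-h(i'_p)|\geq\eta$ for $2m$ indices $p$. Draw an arc from $q$ to $p\neq q$ if $|D_{p,q}|\geq\eta$. If some $q$ has out-degree at least $2m$, take $b=e_{j_q}$. Otherwise every induced subgraph has a vertex with at most $4m-2$ neighbors. The greedy algorithm then finds an independent set $S$ of size $2m$. Take $b$ uniform on $\{j_q:q\in S\}$. For $p\in S$,
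\begin{align*}
|h(i_p)-h(i'_p)|=\frac1{2m}\Big|\sum_{q\in S}D_{p,q}\Big|\geq\frac{4m\eta-2m\eta}{2m}=\eta .
\end{align*}
This proves the claim.

Sort these $2m$ pairs of rows by $h(i_p)+h(i'_p)$. From each of the first $m$ pairs put the row with the smaller value of $h$ into $I$. From each of the last $m$ pairs put the row with the larger value into $I'$. Then $\min_{I'}h\geq\max_Ih+\eta$. The ratio $a^\top\Omega b/a^\top r$ is a weighted average of $h$ over $I$, and similarly for $a'$. So
\begin{align*}
|(a^\top\Omega b)(a'^\top\Omega u)-(a^\top\Omega u)(a'^\top\Omega b)|\geq\eta\Big(\frac{\mu}{2\nu}\Big)^2=\frac{\delta\mu^2}{64m\nu^3}\geq\frac{\delta\mu^2}{8\nu^4}.
\end{align*}
Finally, let $b'$ be uniform on the columns outside the support of $b$. Then $u=wb+(1-w)b'$ for some $w\in(0,1)$. Replacing $u$ by $b'$ divides the determinant by $1-w$, which only increases its absolute value.
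\end{proof}

\subsection{Making Copies of a Row}\label{sub:copies}

\begin{lemma}\label{lem:copies}
Let $\zeta\in(0,1/2]$ and $m\geq16K^2d^3\ln((m+1)/\zeta^2)$. Given a list of $m$ rational points in $[0,1]^d$, one can compute in polynomial time a point $y$ in their convex hull, and $K$ convex combinations of pairwise disjoint sublists, each within $\zeta$ of $y$ in every coordinate.
\end{lemma}

We call $y$ the \emph{center} and the $K$ combinations its \emph{copies}.

\begin{proof}
We keep a list $P$, which initially contains all the points. A round starts by setting $y$ to the centroid of $P$. It then tries to find $K$ copies of $y$, one at a time, each from points of $P$ not yet used in this round. Each attempt is a linear program. By Carath\'eodory's theorem, we can make a successful attempt use at most $d+1$ points. If all attempts succeed, we stop. At the first failure, we delete from $P$ the set $U$ of points used in this round and start a new round. Note that $|U|\leq q:=2Kd$.

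To bound the number of rounds, let
\begin{align*}
\Sigma(P):=\zeta^2I+\sum_{p\in P}(p-y)(p-y)^\top ,
\end{align*}
where $y$ is the centroid of $P$. Consider a failed round with $|P|>q$. The convex hull of $P\setminus U$ is at Euclidean distance more than $\zeta$ from $y$. So there is a unit vector $u$ with $\langle u,p-y\rangle\geq\zeta$ for all $p\in P\setminus U$. Put
\begin{align*}
a:=\sum_{p\in P\setminus U}\langle u,p-y\rangle\geq\zeta,\qquad\Sigma':=\zeta^2I+\sum_{p\in P\setminus U}(p-y)(p-y)^\top .
\end{align*}
The terms of $a$ are positive, so $u^\top\Sigma'u\leq\zeta^2+a^2\leq2a^2$. Since $y$ is the centroid, $\sum_{p\in U}\langle u,p-y\rangle=-a$. By Cauchy--Schwarz, $u^\top(\Sigma(P)-\Sigma')u\geq a^2/q$. Therefore
\begin{align*}
\det\Sigma(P)\geq\Big(1+\frac1{2q}\Big)\det\Sigma'\geq\Big(1+\frac1{2q}\Big)\det\Sigma(P\setminus U).
\end{align*}
The first step holds because all eigenvalues of $\Sigma'^{-1/2}\Sigma(P)\Sigma'^{-1/2}$ are at least $1$ and one is at least $1+1/(2q)$. The second holds because $\Sigma(P\setminus U)\preceq\Sigma'$, as moving $y$ to the new centroid subtracts a positive semidefinite matrix.

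By Hadamard's inequality, the determinant always lies between $\zeta^{2d}$ and $(m+1)^d$. So there are at most $3qd\ln((m+1)/\zeta^2)$ such rounds, and they delete at most $12K^2d^3\ln((m+1)/\zeta^2)$ points. At least $4K^2d^3>q$ points remain, so the condition $|P|>q$ never fails and some round succeeds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minor}}\label{sub:assemble}

Let $K=2N$ and $\zeta=2^{-C's}$, where $C'$ is a large integer constant. Let $m(d)$ be the least positive integer $m$ allowed by Lemma~\ref{lem:copies} in dimension $d$. Set
\begin{align*}
m_2=m(2),\qquad h=8m_2^2,\qquad m_1=m(2h),\qquad\nu=8m_1^2h .
\end{align*}
All of these are $(C's)^{O(1)}$, with an absolute exponent. If $C_1$ is large, then $\del_\eps(W)\geq20\nu$. By Fact~\ref{fac:basic}, the greedy algorithm finds $5\nu$ disjoint $\eps$-twisted squares. They span the submatrix of $1/W$ in the statement. Apply Lemma~\ref{lem:normalize} to it, and call the result $\Omega$.

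{\bf Step 1: merging columns.} Split the $\nu$ squares of $\Omega$ into $h$ batches of $8m_1^2$. Apply Lemma~\ref{lem:separate} to the submatrix spanned by batch $g$, and obtain $I_g,I'_g,b_g,b'_g$. Let $\Omega_0$ have the $2h$ columns $\Omega b_g,\Omega b'_g$. Its rows are points in $(0,1]^{2h}$.

{\bf Step 2: copying rows.} Apply Lemma~\ref{lem:copies} to the rows of $\Omega_0$ in each of the $2h$ disjoint sets $I_g,I'_g$. This gives centers $y_g,y'_g$ with $K$ copies each. Let $\Omega_1$ be the $2h\times2h$ matrix whose rows are the centers. For each $g$, Lemma~\ref{lem:separate} bounds the determinant of the square with rows $y_g,y'_g$ and columns $b_g,b'_g$. These $h$ squares are disjoint and span $\Omega_1$.

{\bf Step 3: merging rows.} Apply Lemma~\ref{lem:separate} to $\Omega_1^\top$. We obtain disjoint sets $T,T'$ of $m_2$ columns of $\Omega_1$, and probability vectors $a,a'$ on disjoint sets of its rows. Let $\Omega_2$ have the two rows $a^\top\Omega_1$ and $a'^\top\Omega_1$.

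{\bf Step 4: copying columns.} Apply Lemma~\ref{lem:copies} to the columns of $\Omega_2$ in $T$, and to those in $T'$. The two centers are the columns of a $2\times2$ matrix $Z$ with entries in $(0,1]$.

The determinant bound of Lemma~\ref{lem:separate} has been used twice. In Case~A we start from $\delta=\eps/4$, and $\mu\geq1/2$ both times. In Case~B we start from $\delta=1/2$ and use $\mu\geq\delta$. In both cases,
\begin{align*}
|\det Z|\geq\eps\,(C's)^{-O(1)} .
\end{align*}

For $p\leq K$, combine the $p$-th copies of the rows of $\Omega_1$ with the coefficients $a$, and also with the coefficients $a'$. These $2K$ rows use pairwise disjoint sets of rows of $\Omega_0$. Each is within $\zeta$ of the corresponding row of $\Omega_2$. Now combine their columns with the coefficients of the $2K$ copies from Step~4. The result is a minor of $\Omega$ that is entrywise within $2\zeta$ of $Z\otimes J_K$.

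{\bf Step 5: relative error.} Pair each row of the first type with a row of the second type. Merge $N$ of the pairs with coefficients $(2/3,1/3)$, and the other $N$ with $(1/3,2/3)$. Do the same for the columns. The new minor is entrywise within $2\zeta$ of $Z'\otimes J_N$, where $\det Z'=(\det Z)/9$. Every entry of $Z'$ is at most $1$ and at least $\max_{i,j}Z_{i,j}/9\geq|\det Z|/9$. So the relative error is at most $18\zeta/|\det Z|$. Since $\eps\geq2^{-s}$, this is at most $\eps2^{-s}$ when $C'$ is large.

Exchange the two column types if necessary, so that $\det Z'>0$. Rescale the lines so that all entries of $Z'$ other than the top left one equal $1$. The top left entry becomes $1+\beta$, where $\beta=\det Z'/(Z'_{1,2}Z'_{2,1})\geq\det Z'\geq\eps s^{-C_1}$ for large $C_1$. The construction has a constant number of stages, and each takes polynomial time. \qed

\section{Encoding Maximum Cut}\label{app:base}

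Let $G,N,\eta$ be as in Lemma~\ref{lem:base}. Let $D=\diag(1,\dots,N)$. Let $K$ be the antisymmetric matrix with $K_{p,q}=1=-K_{q,p}$ for each edge $\{p,q\}$ with $p<q$, and with zeros elsewhere. Then $\|K\|_F^2=2|E(G)|\leq N^2$. Define
\begin{align*}
F:=\frac\eta2[D,K]-D^2,\qquad\Psi(\Pi):=\langle\Pi,D\Pi D\rangle+\langle F,\Pi\rangle .
\end{align*}
The matrix $F$ is symmetric and $\|F\|\leq2N^2$. Let $\Psi^*$ be the maximum of $\Psi$ over projections of rank $N/2$.

\subsection{From Cuts to Projections}

\begin{lemma}\label{lem:psi}
We have $|\Psi^*-\eta^2\mc(G)/4|\leq\eta^2/80$.
\end{lemma}
\begin{proof}
The matrix $S=2\Pi-I$ ranges over the symmetric orthogonal matrices of trace $0$. Let $\Phi(S)=\|[D,S]-\eta K\|_F$. We have $\|[D,\Pi]\|_F^2=2\langle D^2,\Pi\rangle-2\langle\Pi,D\Pi D\rangle$ and $\langle[D,\Pi],K\rangle=\langle\Pi,[D,K]\rangle$. Hence
\begin{align}\label{eq:Phi}
\Phi(S)^2=2\eta^2|E(G)|-8\Psi(\Pi).
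\end{align}
Let $u=|E(G)|-\mc(G)$. We show that $\min_S\Phi(S)$ is close to $\eta\sqrt{2u}$.

{\bf Upper bound.} Since $G$ consists of two copies of a graph, it has a maximum cut $x\in\{\pm1\}^N$ with $\sum_px_p=0$. Let $S_0=\diag(x)$. Set $Y_{p,q}=K_{p,q}/(p-q)$ if $x_p\neq x_q$, and $Y_{p,q}=0$ otherwise. Then $Y$ is symmetric, $\|Y\|_F\leq N$, and $S_0Y=-YS_0$. So $(S_0+\eta Y)^2=I+\eta^2Y^2$, and
\begin{align*}
S:=(S_0+\eta Y)(I+\eta^2Y^2)^{-1/2}
\end{align*}
is symmetric and orthogonal. Its trace is an integer that depends continuously on $\eta$, so it is $0$. Also
\begin{align*}
\|S-S_0-\eta Y\|_F=\|(I+\eta^2Y^2)^{1/2}-I\|_F\leq\eta^2N^2/2 .
\end{align*}
We have $[D,S_0]=0$, and $[D,Y]$ equals $K$ on the cut edges and vanishes elsewhere. Thus $\Phi(S)\leq\eta\sqrt{2u}+\eta^2N^3$.

{\bf Lower bound.} Let $S$ be symmetric and orthogonal. Since $\sqrt{2u}\leq N$, we may assume that $\Phi(S)\leq\eta N$. Then $\|[D,S]\|_F\leq2\eta N$, so the off-diagonal part of $S$ has Frobenius norm at most $2\eta N$. Let $S_0$ be the diagonal matrix of the signs of the $S_{p,p}$, with ties broken arbitrarily. The rows of $S$ are unit vectors, so $(1-|S_{p,p}|)^2\leq\sum_{q\neq p}S_{p,q}^2$. Hence $\|S-S_0\|_F\leq3\eta N$. Now
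\begin{align*}
\Phi(S)\geq\frac\eta2\|SK+KS\|_F\geq\frac\eta2\|S_0K+KS_0\|_F-3\eta^2N^2\geq\eta\sqrt{2u}-3\eta^2N^2 .
\end{align*}
The first step uses $\|SX+XS\|_F\leq2\|X\|_F$ for $X=[D,S]-\eta K$, together with $S[D,S]+[D,S]S=0$. The last step holds because each edge not cut by $S_0$ contributes $8$ to $\|S_0K+KS_0\|_F^2$.

The two bounds give $|\min_S\Phi(S)^2-2\eta^2u|\leq9\eta^3N^4\leq\eta^2/10$. The lemma follows from~\eqref{eq:Phi}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:base}}

Let $M'=I-\theta F/2$. A residual $R$ satisfies $\rank(M'-R)\leq N/2$ exactly when $R=M'\Pi+Y$, where $\Pi$ is a projection of rank $N/2$ and $Y\Pi=0$. Since $1-x\leq1/(1+x)\leq1-x+x^2$ for $x\geq0$,
\begin{align}\label{eq:expand}
0\leq\|R\|_{1/\Omega^\theta}^2-\big(\|R\|_F^2-\theta\langle R,DRD\rangle\big)\leq\theta^2N^4\|R\|_F^2 .
\end{align}
Put $y=\|Y\|_F$. The matrices $M'\Pi$ and $Y$ are orthogonal to each other, so
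\begin{align*}
\|R\|_F^2=N/2-\theta\langle F,\Pi\rangle+y^2+O(\theta^2N^5).
\end{align*}
Let $e=\|R-\Pi\|_F\leq\theta N^3+y$. Using $\|D\|=N$ and $\theta N^2\leq1/4$,
\begin{align*}
\theta|\langle R,DRD\rangle-\langle\Pi,D\Pi D\rangle|\leq2\theta N^3e+\theta N^2e^2\leq y^2+O(\theta^2N^6).
\end{align*}
By~\eqref{eq:expand}, every feasible $R$ costs at least $N/2-\theta\Psi(\Pi)-O(\theta^2N^6)$. The choice $Y=0$ costs at most $N/2-\theta\Psi(\Pi)+O(\theta^2N^6)$. So the optimum is $N/2-\theta\Psi^*+O(\theta^2N^6)$. For a small $c_1$ the error term is at most $\theta\eta^2/80$ in absolute value, and Lemma~\ref{lem:psi} finishes the proof. \qed

\section{Analysis of the Compressed Objective}\label{app:compress}

This section proves Lemma~\ref{lem:compress}.

\subsection{A Rational Approximation}

Following the idea of~\cite{New64}, let
\begin{align*}
p(u)=\prod_{j=0}^{\ell}(u+2^{-j})^{\ell},\qquad a(u)=u\cdot\frac{p(u)-p(-u)}{p(u)+p(-u)} .
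\end{align*}
The function $a$ is even, and its denominator is positive on $\R$. For $u\in[0,1]$ we have $u-a(u)=2uz/(1+z)$, where $z=p(-u)/p(u)$. If $u\leq2^{-\ell}$, then $z\in[0,1]$. If $u\geq2^{-\ell}$, then some $2^{-j}$ is within a factor $2$ of $u$, so $|z|\leq3^{-\ell}$. Since $\ell\geq2$, both cases give $|a(u)-|u||\leq2^{-\ell}$ on $[-1,1]$.

Let $f(x)=\min\{x^2,\lambda\}$. With $u=(x^2-\lambda)/(x^2+\lambda)\in[-1,1]$,
\begin{align*}
f(x)=\lambda\Big(\frac{4}{2-u+|u|}-1\Big).
\end{align*}
Define $r(x)$ by replacing $|u|$ with $a(u)$. Then $r$ is a bounded rational function of degree $O(\ell^2)$ with rational coefficients, and $|r-f|\leq2^{1-\ell}\lambda$ on $\R$. On each of the three intervals cut out by $\pm\sqrt\lambda$, the error $e=r-f$ is rational of degree $O(\ell^2)$. So it has $O(\ell^2)$ monotone pieces, and
\begin{align}\label{eq:variation}
\int_\R|e'(x)|\,dx=O(\ell^22^{-\ell}\lambda).
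\end{align}

\subsection{Passing to Traces}

Let $H_X=\left(\begin{smallmatrix}0&M-X\\(M-X)^\top&0\end{smallmatrix}\right)$. Its nonzero eigenvalues are the nonzero numbers $\pm\sigma_i(M-X)$, so
\begin{align*}
\phi_X(\lambda)-\phi_0(\lambda)=\tfrac12\big(\tr f(H_X)-\tr f(H_0)\big).
\end{align*}
Since $\rank(H_X-H_0)\leq2\rho$, the eigenvalue counting functions of $H_X$ and $H_0$ differ by at most $2\rho$ at every point. Integration by parts gives $|\tr e(H_X)-\tr e(H_0)|\leq2\rho\int|e'|$. By~\eqref{eq:variation}, it remains to write $\frac12(\tr r(H_X)-\tr r(H_0))$ exactly in the form $P(Q(X))/D(Q(X))$.

Let $T$ be the companion matrix of the reduced denominator of $r$. It has order $O(\ell^2)$ and no real eigenvalue. As $r$ is bounded, there are rational vectors $b,c$ with $r(x)=r(\infty)+c^\top(xI-T)^{-1}b$. Diagonalizing $H_X$ shows that $H_X\otimes I-I\otimes T$ is invertible, and that up to a constant independent of $X$,
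\begin{align*}
\tr r(H_X)=\tr\big[(I\otimes bc^\top)(H_X\otimes I-I\otimes T)^{-1}\big].
\end{align*}

The matrix $X$ is a sum of at most $\rho$ outer products, each of a coordinate vector with a vector of entries of $X$. So $(H_X-H_0)\otimes I=UV^\top$, where $U$ and $V$ are affine in $X$ and have $O(\rho\ell^2)$ columns. Let $G=(H_0\otimes I-I\otimes T)^{-1}$, which is a fixed rational matrix. Since $G^{-1}+UV^\top$ is invertible, so is $I+V^\top GU$. The Woodbury identity gives
\begin{align*}
\tr r(H_X)-\tr r(H_0)=-\tr\big[(I+V^\top GU)^{-1}\,V^\top G(I\otimes bc^\top)GU\big].
\end{align*}
Let $Q$ list the entries of $V^\top GU$ and of $V^\top G(I\otimes bc^\top)GU$. These are $O(\rho^2\ell^4)$ polynomials of degree at most $2$ in $X$, and their coefficients are computable in time $\poly(\bits,\rho,\ell)$. Take $D=\det(I+V^\top GU)$, and obtain $P$ from Cramer's rule. Expanding $P$ and $D$ in the $q$ variables takes time $(\rho\ell)^{O(q)}$. \qed

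\section{Proof of Main Result}\label{app:main}

\subsection{Correctness Part of Theorem~\ref{thm:main}}

If $\rank(M)\leq k$, we return $M$. Assume from now on that $\rank(M)>k$.

{\bf Rescaling.} Mark the lines of a maximal family of disjoint $\eps$-twisted squares. Let $\rho$ be one plus the number of marked lines, so that $\rho\leq4t$. Call an entry marked if it lies on a marked line. If there is an unmarked entry $(i_0,j_0)$, set $x_i=W_{i,j_0}$ and $y_j=W_{i_0,j}/W_{i_0,j_0}$ on the unmarked lines. Every unmarked weight is then within a factor $1+\eps$ of $x_iy_j$. Round these $x_i$ and $y_j$ to squares of rationals, within a factor $1+\eps$. Choose all remaining $x_i$ and $y_j$ to be squares so large that $W_{i,j}<x_iy_j$ on every marked entry.

Replacing $M_{i,j}$ by $\sqrt{x_iy_j}M_{i,j}$ and $W_{i,j}$ by $W_{i,j}/(x_iy_j)$ gives an equivalent instance. Then set the unmarked weights to $1$, which changes every cost by a factor $1\pm O(\eps)$. So we may assume that $W_{i,j}=1$ on unmarked entries and $0<W_{i,j}<1$ on marked ones.

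{\bf Removing the weights.} For $0<w<1$ we have $wz^2=\min_x\{\frac w{1-w}x^2+(z-x)^2\}$. Let $\mathcal X$ be the space of matrices supported on the marked entries, and put
\begin{align*}
Q_0(X):=\sum_{(i,j)\text{ marked}}\frac{W_{i,j}}{1-W_{i,j}}X_{i,j}^2,\qquad g(X):=Q_0(X)+\tail_k(M-X).
\end{align*}
Then $\|M-L\|_W^2=\min_{X\in\mathcal X}\{Q_0(X)+\|M-X-L\|_F^2\}$. Hence $\OPT=\min_{\mathcal X}g$, and for every $X\in\mathcal X$ the rank-$k$ truncated SVD of $M-X$ has cost at most $g(X)$.

The function $\phi_X$ of~\eqref{eq:phi} is concave and piecewise linear. Its slopes are the integers $|\{i:\sigma_i(M-X)^2>\lambda\}|-k$. Its maximum is $\tail_k(M-X)$, attained at $\lambda=\sigma_{k+1}(M-X)^2$. Since $\rank(X)\leq\rho$, the slopes of $\phi_X$ and $\phi_0$ differ by at most $\rho$. So $\phi_X-\phi_0$ is $\rho$-Lipschitz.

{\bf The system.} We have $2^{-\poly(\bits)}\leq\OPT\leq2^{\poly(\bits)}$. So we can list $\poly(\bits)/\eps$ positive guesses $v$, one of which lies in $[\OPT,(1+\eps)\OPT]$. For each guess set $\theta=\eps v/\rho$ and $\xi=\theta/10$, and try every $\lambda\in\theta\mathbb Z\cap[0,v+\theta]$.

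For $\lambda'\in\{\lambda-\theta,\lambda,\lambda+\theta\}$ we build an approximation $\wt\phi_X(\lambda')$ that is within $\xi$ of $\phi_X(\lambda')$ for all $X\in\mathcal X$. If $\lambda'\leq0$, then $\phi_X(\lambda')$ is a known constant. Otherwise $0<\lambda'\leq2v$, and we add a numerical value of $\phi_0(\lambda')$ to the rational expression of Lemma~\ref{lem:compress}, with $\ell=O(\log(t/\eps))$.

We also compute a number $\omega$ within $\xi$ of $\max_{|\lambda'-\lambda|\leq\theta}\phi_0(\lambda')-\phi_0(\lambda)$. By the Lipschitz bound, for every $X\in\mathcal X$,
\begin{align}\label{eq:localmax}
\Big|\max_{|\lambda'-\lambda|\leq\theta}\phi_X(\lambda')-\wt\phi_X(\lambda)-\omega\Big|\leq\rho\theta+2\xi .
\end{align}
The algorithm looks for $X\in\mathcal X$ that satisfies the three inequalities
\begin{align}\label{eq:system}
\wt\phi_X(\lambda\pm\theta)\leq\wt\phi_X(\lambda)+2\xi,\qquad Q_0(X)+\wt\phi_X(\lambda)+\omega\leq v+\rho\theta+2\xi .
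\end{align}

{\bf Every solution is good.} The first two inequalities give $\phi_X(\lambda\pm\theta)-\phi_X(\lambda)\leq4\xi<\theta$. The slopes of $\phi_X$ are integers. So some slope in $(\lambda,\lambda+\theta)$ is at most $0$, and some slope in $(\lambda-\theta,\lambda)$ is at least $0$. By concavity, $\phi_X$ attains its global maximum in $[\lambda-\theta,\lambda+\theta]$. Now~\eqref{eq:localmax} and the third inequality give
\begin{align*}
g(X)\leq v+2\rho\theta+4\xi\leq(1+3\eps)v .
\end{align*}

{\bf A solution exists when $v\geq\OPT$.} Let $X$ minimize $g$. The function $\phi_X$ is maximized at $\sigma_{k+1}(M-X)^2\in[0,v]$. By concavity, its maximum over $\theta\mathbb Z$ is attained at a neighboring grid point $\lambda\in[0,v+\theta]$. For this $\lambda$ the first two inequalities hold. The third follows from~\eqref{eq:localmax} and $g(X)\leq v$.

So the best recorded matrix has cost at most $(1+O(\eps))\OPT$.

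\subsection{Running Time Part of Theorem~\ref{thm:main}}

There are $\poly(\bits,1/\eps)$ pairs $(v,\lambda)$. Multiply each inequality in~\eqref{eq:system} by the squares of its denominators, which never vanish. Turn it into an equation with a squared slack variable, and add up the squares of the three equations. The result has the form $p(Q(x))=0$. It has $O(\rho n)$ unknowns and $O(\rho^2\ell^4)$ quadratic polynomials, and $\deg p=O(\rho\ell^2)$. Since $\rho\leq2n+1$, Theorem~\ref{thm:gp} solves it in time
\begin{align*}
(n\ell)^{O(\rho^2\ell^4)}\poly(\bits)\leq n^{O(t^2\log^5(t/\eps))}\poly(\bits).
\end{align*}
A solution has $Q_0(X)\leq g(X)\leq3v$, so its entries are at most $2^{\poly(\bits)}$ in absolute value. The function $\sqrt g$ is $2^{\poly(\bits)}$-Lipschitz, and $\OPT\geq2^{-\poly(\bits)}$. So we lose only another factor $1+\eps$ by rounding $X$, and then computing the factors of a truncated SVD, to $\poly(\bits)$ bits. This proves Part~1.

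\subsection{Hardness Part of Theorem~\ref{thm:main}}

By Fact~\ref{fac:np}, we can turn $\varphi$ into a graph $G$ on $N=\poly(|\varphi|)$ vertices and an integer $0\leq t_0\leq N^2$, such that $\varphi$ is satisfiable exactly when $\mc(G)\geq t_0$. By adding isolated vertices and then doubling, we may assume that $N$ exceeds any fixed constant and that $G$ consists of two copies of one graph.

Apply Theorem~\ref{thm:minor} with $s=N+\lceil\log(1/\eps)\rceil$, which is possible when $C$ is large. Set $\theta=c_1\eps s^{-C_1}N^{-14}$, so that $\theta\leq\beta/N^2$. Merge the $p$-th rows of the two row blocks with coefficients $p/N$ and $1-p/N$. Merge the $q$-th columns of the two column blocks with coefficients $\theta Nq/\beta$ and $1-\theta Nq/\beta$. On the exact two-block matrix this produces
\begin{align*}
1+\beta\cdot\frac pN\cdot\frac{\theta Nq}\beta=\Omega^\theta_{p,q}.
\end{align*}
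The coefficients are non-negative, so our minor $\Omega'$ is entrywise within a factor $1\pm\eps2^{-s}$ of $\Omega^\theta$.

Take $M'$ from Lemma~\ref{lem:base}, and let $v'=N/2-\theta\eta^2t_0/4+\theta\eta^2/40\in[N/4,N]$. The optimum for $\Omega^\theta$ is at most $v'$ if $\varphi$ is satisfiable. Otherwise it is at least
\begin{align*}
v'+\theta\eta^2/5\geq(1+\gamma)v',\qquad\gamma:=\frac{\theta\eta^2}{5N}\geq\eps s^{-O(1)} .
\end{align*}
Since $s$ is large, $\eps2^{-s}\leq\gamma/100$. Pass from $\Omega^\theta$ to $\Omega'$ by Part~3 of Fact~\ref{fac:basic}. Pass from $\Omega'$ to the submatrix of $1/W$ by Lemma~\ref{lem:monotone}, with $\zeta=\gamma v'/100$. Finally, extend the data by zeros, using Part~2 of Fact~\ref{fac:basic}.

The resulting instance has $k\leq s^{C_1}$. Its optimum is at most $v:=(1+\gamma/10)v'$ if $\varphi$ is satisfiable, and at least $(1+\gamma/2)v'$ otherwise. For a large $C$ this proves Part~2. \qed

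\subsection{Proof of Corollary~\ref{cor:dichotomy}}

The first case follows from Part~1 with $\eps/C$ in place of $\eps$, because $\del_{\eps/C}\leq\del_0$.

Suppose that $\del_0$ is unbounded on $\mathcal W$. Only finitely many cross ratios occur, so there is $\eps_0>0$ such that every nonsingular square is $\eps_0$-twisted. By Fact~\ref{fac:basic}, members of $\mathcal W$ contain arbitrarily many disjoint nonsingular squares. Number them, and let $W[p,q]$ be the square on the rows of the $p$-th one and the columns of the $q$-th one. Color each pair $p<q$ by the triple $(W[p,p],W[p,q],W[q,p])$.

There are finitely many colors. By Ramsey's theorem, one color $(A_0,A_+,A_-)$ occurs on arbitrarily large monochromatic sets. We drop the last element of each such set. By heredity, for every $\nu$ the class contains the $2\nu\times2\nu$ block matrix with $A_0$ on the diagonal, $A_+$ above it and $A_-$ below it. This matrix can be written down in time $\poly(\nu)$, and it has $\del_{\eps_0}\geq\nu$. Apply Part~2 with $\nu=\lceil(\Delta/\eps_0)^{\max\{1,1/\delta\}}\rceil$. \qed

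\section{Optimality of the Unweighted SVD}\label{app:kappa}

This section proves Theorem~\ref{thm:kappa}. Take an independent set instance from Fact~\ref{fac:np}, with $N$ vertices, $m\leq3N/2$ edges and target $t$. Orient the edges arbitrarily. For an edge $f=(u,w)$, let row $f$ of $M'\in\Q^{m\times N}$ be $e_u^\top$, and let column $f$ of $\partial\in\Q^{N\times m}$ be $e_u-e_w$. Set
\begin{align*}
A=(I_m\ \ 0)\in\Q^{m\times2m},\qquad B=(\partial\ \ I_N)\in\Q^{N\times(m+N)},\qquad k'=N-t .
\end{align*}
The degrees are at most $3$, so $\|B\|^2\leq7$. Let $W'$ be the leading $2m\times(m+N)$ submatrix of $W$, and let $\OPT'$ be as in Lemma~\ref{lem:frame}, with weights $W'$ and $s=m$.

For a residual $R$, let $x_f=R_{f,f}$ and let $E$ be its off-diagonal part. Then $\|R\|_{W'}^2\geq\|E\|_F^2$, and
\begin{align*}
M'-ARB^\top=L_x-AEB^\top,
\end{align*}
where row $f=(u,w)$ of $L_x$ is $(1-x_f)e_u^\top+x_fe_w^\top$.

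{\bf Completeness.} Suppose that there is an independent set of size $t$. Choose each $x_f\in\{0,1\}$ so that row $f$ of $L_x$ selects an endpoint outside this set, and set all other entries of $R$ to zero. Then $L_x$ has $t$ zero columns. So $\OPT'\leq m/\kappa\leq3N/(2\kappa)$.

{\bf Soundness.} Let $R$ be feasible. Let $\Pi$ be the projection onto a $t$-dimensional subspace of the kernel of $L_x-AEB^\top$. For an edge $f$, let $\Pi_f$ be the principal $2\times2$ submatrix of $\Pi$ on its endpoints. Then
\begin{align*}
7\|E\|_F^2\geq\|L_x\Pi\|_F^2\geq\frac12\sum_f\lambda_{\min}(\Pi_f)\geq\frac12\sum_f\det\Pi_f .
\end{align*}
The first step uses $L_x\Pi=AEB^\top\Pi$. The second uses $(1-x_f)^2+x_f^2\geq1/2$, and the third uses $0\preceq\Pi_f\preceq I$.

By Fact~\ref{fac:dpp}, some set of $t$ vertices contains at most $\sum_f\det\Pi_f\leq14\|E\|_F^2$ edges. Deleting one endpoint of each leaves an independent set. So if the independence number is at most $t-c_0N$, then $\OPT'\geq c_0N/14$.

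The two bounds differ by a factor $c_0\kappa/21$. Lemma~\ref{lem:frame} with a small $\zeta$ transfers a gap larger than $c_0\kappa/22$ to an instance with weights $W'$ and rank $k=N-t+m\leq3N$. Take $n=\lceil(3N)^{\max\{1,1/\delta\}}\rceil$ and extend the data by zeros. Part~2 of Fact~\ref{fac:basic} completes the proof. \qed

\end{document}
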